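\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\bs}{\boldsymbol}
\newcommand{\mc}{\mathcal}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\eps}{\varepsilon}
\newcommand{\beps}{\bar{\varepsilon}}

\begin{document}
\title{The Signaling Cost of Channel Selection Equilibria in Rayleigh Fading Parallel Multiple Access Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much feedback is needed to bring a parallel multiple access channel to a Nash equilibrium (NE) when each of $K$ transmitters selects one of $S$ channels and observes only its own gains. The channels have equal bandwidths and independent Rayleigh fading. The mean received powers are known, and are arbitrary as long as the $2S-1$ strongest transmitters leave a fixed fraction of the total power to the others and to the noise. For fixed $S$ and any sufficiently small fixed failure probability, the minimum number of feedback bits is given, within $O(\log\log K)$, by an explicit reverse water-filling formula. The formula holds at every signal-to-noise ratio (SNR), for exact and approximate equilibria. With equal powers and a fixed SNR, an exact NE costs $\frac{S-1}{2}\log_2K+O(\log\log K)$ bits for the whole network. The converse applies to every protocol, even if the receiver knows all the gains. In the matching protocol, the receiver initially knows none of them. It uses $O(\log K)$ slots and polylogarithmically many uplink bits, and it reaches the NE with the largest sum rate under successive interference cancellation. Its signaling is polynomial in $S$. Finally, we show that for worst-case gains $K-1$ feedback bits may be necessary, even with two channels.
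\end{abstract}

\section{Introduction}

In a parallel multiple access channel (MAC), several transmitters reach one receiver over a common set of orthogonal channels. When each transmitter must use a single channel and cares only about its own spectral efficiency, the network is described by the channel selection (CS) game. Perlaza, Lasaulce and Debbah \cite{PLD} studied the pure Nash equilibria (NE) of this game. They showed that one always exists, that there may be several, and that the best of them maximizes the sum rate over all channel selections under successive interference cancellation (SIC). They also argued that equilibria are rare in large networks and should therefore be hard to reach, and they left open the signaling cost of learning one.

This paper answers that question for Rayleigh fading, the model of \cite{PLD}, with equal bandwidths. The receiver could tell every transmitter where to go, at a cost of $K\log_2S$ bits. It could instead broadcast the interference levels, but these change when the transmitters react. Even the final levels do not determine all the choices, because a transmitter does not know to which of them it is supposed to contribute. We ask for the smallest number of feedback bits over all possible protocols.

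Work on learning in this setting mostly concerns the convergence of particular dynamics, such as fictitious play in the CS game \cite{FP} or approximate best response in random interference games \cite{BL}. For identical users, fast distributed load balancing is studied in \cite{EM,BFG}. In general games, reaching an NE takes communication exponential in the number of players \cite{HM}. The closest work is that of Cummings, Ligett, Radhakrishnan, Roth and Wu \cite{CLRRW} on coordination complexity. There, a coordinator who knows the whole instance broadcasts prices that lead the agents to a nearly optimal solution of a separable convex program, with a logarithmic number of bits per coupling constraint. For matching problems, their upper and lower bounds differ by a logarithmic factor. We also broadcast prices. However, our actions are discrete, the equilibrium may be exact, the receiver has to learn the instance, and the logarithm is obtained with its constant.

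The contributions are the following.
\begin{itemize}
\item A protocol is given for all $K\geqslant 2S$ and all known mean powers. With probability $1-\delta$ it reaches the exact SIC-optimal NE. Its total signaling is polynomial in $S$, $\log K$, $1/\delta$ and a parameter $\Delta$ that measures the dominance of the strongest transmitters (Theorem \ref{ThDirect}).
\item For fixed $S$, bounded $\Delta$ and sufficiently small fixed $\delta$, the feedback of this protocol is shown to be optimal within $O(\log\log K)$ bits, for exact and for approximate equilibria (Theorem \ref{ThConverse}). To this order, neither ignorance of the gains at the receiver nor selection of the best NE costs any feedback.
\item For fixed $S$ and equal powers, the threshold is sharp: slightly below it, every protocol fails with probability tending to one. At a fixed SNR, the cost of an exact NE is asymptotically $\frac{S-1}{2}\log_2K$. Path loss can double it (Corollaries \ref{CorEqual} and \ref{CorPath}).
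\item For worst-case real gains, $K-1$ feedback bits may be necessary with two channels (Proposition \ref{PropWorst}).
\end{itemize}

Several ideas in the proofs come from elsewhere. The gap between the best and second best profiles is controlled by an isolation argument \cite{MVV,BV}. The small set of nearly indifferent transmitters plays the role of the core of a random knapsack problem \cite{GM,DF}. Minkowski sums are approximated by sampling, as in \cite{BLM}.

Sec. \ref{SecModels} introduces the system, game and signaling models. Sec. \ref{SecAux} collects known tools and new properties of the equilibria. Sec. \ref{SecMain} presents the main results, the protocol and three special cases. Sec. \ref{SecConc} concludes, and the longer proofs are in the appendices.

\section{Models}\label{SecModels}

\subsection{System Model}

There are $S\geqslant2$ channels and $K\geqslant2S$ transmitters. All channels have the same bandwidth and the same noise power $\sigma^2>0$. Transmitter $k$ is received on channel $s$ with power $P_kg_{k,s}$. The gains $g_{k,s}$ are independent exponential random variables of mean one, and stay constant while the protocol runs. The deterministic number $P_k>0$ accounts for transmit power and path loss. We order and normalize the powers so that
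\begin{equation}
P_1\geqslant\dots\geqslant P_K,\qquad \sigma^2+\sum_{k=1}^KP_k=1 .
\end{equation}
The results depend on the powers through
\begin{equation}
v_i=\Big(\sum_{k\geqslant i}P_k^2\Big)^{1/2}
\qquad\text{and}\qquad
\Delta=\Big(\sigma^2+\sum_{k\geqslant2S}P_k\Big)^{-1}.
\end{equation}
The parameter $\Delta\geqslant1$ is large only when $2S-1$ transmitters account for almost all the power. It puts no limit on $P_1/P_K$.

\subsection{Game Model}

An action profile is a vector $\bs x\in\{1,\dots,S\}^K$. The \emph{load} of channel $s$ is
\begin{equation}
T_s(\bs x)=\sigma^2+\sum_{k:\,x_k=s}P_kg_{k,s}.
\end{equation}
With single-user decoding, transmitter $k$ on channel $t$ has signal-to-interference-plus-noise ratio (SINR) $\gamma_k=P_kg_{k,t}/(T_t-P_kg_{k,t})$ and utility $\frac1S\log_2(1+\gamma_k)$.

\begin{definition}[Equilibrium]
Let $\eps\in[0,1]$. A profile is an $\eps$-NE if no transmitter can multiply its SINR by more than $1+\eps$ by changing channel. That is, for every $k$, with $t=x_k$,
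\begin{equation}\label{EqNE}
g_{k,s}\,(T_t-P_kg_{k,t})\leqslant(1+\eps)\,g_{k,t}\,T_s\qquad\text{for all }s\neq t .
\end{equation}
An NE is a $0$-NE.
\end{definition}

\subsection{Signaling Model}

The powers $P_k$ and $\sigma^2$ are known to everyone. Transmitter $k$ knows its index and its own gains, and it learns about the other gains only through feedback. In each slot, every transmitter selects a channel and may send a report to the receiver. The receiver measures the $S$ loads, reads the reports, and broadcasts a message. Reports and messages are delivered without error, and all parties follow the protocol. They may use private and shared randomness independent of the gains. The output is the profile selected after the last message.

\begin{definition}[Feedback Cost]
A protocol uses at most $\ell$ feedback bits if, for each value of the randomness, it has at most $2^\ell$ possible sequences of broadcast messages. We denote by $\ell^*(\eps,\delta)$ the smallest such $\ell$ among the protocols that output an $\eps$-NE with probability at least $1-\delta$.
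\end{definition}

This count includes information carried by timing or silence, and feedback addressed to individual transmitters. In our protocol, the length of every message is fixed in advance.

\section{Auxiliary Results}\label{SecAux}

\subsection{Known Results}

Up to a constant factor, the function
\begin{equation}
\phi(\bs x)=\sum_{s=1}^S\ln T_s(\bs x)
\end{equation}
is an exact potential of the game \cite{MS,PLD}. Its maximizer $\bs x^*$ is an NE, and it maximizes the SIC sum rate among all profiles \cite{PLD}. It is almost surely unique, because the difference of the potentials of two profiles is strictly monotone in one of the gains. We write $\bs T^*=\bs T(\bs x^*)$.

We use the following two facts.
\begin{itemize}
\item[(F1)] \emph{Shapley--Folkman lemma} \cite{Starr}. Let $Z$ be a Minkowski sum of finite subsets of an $S$-dimensional normed space, each of diameter at most $b$. Every point of the convex hull of $Z$ is within $Sb$ of $Z$.
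\item[(F2)] \emph{Densities of sums} \cite[Theorem 1.2]{RV}. If the $X_k$ are independent, with densities at most $M$, then $\sum_ka_kX_k$ has density at most $\sqrt2M/\|\bs a\|_2$.
\end{itemize}
We also use Bernstein's inequality, symmetrization, and the maximal inequality for finitely many Rademacher sums \cite{BLMbook}.

\subsection{New Results Concerning the Equilibria}

The four lemmas below are proved in Appendix \ref{AppLemmas}. The first says that no channel is nearly empty at an equilibrium.

\begin{lemma}[Minimum Load]\label{LemLoad}
Let $\beta\in(0,1)$. There is an event of probability at least $1-\beta$, determined by the gains of the transmitters $k\geqslant S$, on which all the loads of every $1$-NE are at least $\beta/(32S^4\Delta)$.
\end{lemma}

Given $\delta\in(0,1)$, set
\begin{equation}\label{EqPar}
\beta=\frac{\delta}{10},\qquad R=\frac{32S^4\Delta}{\beta},\qquad G=\ln\frac{KS}{\beta},\qquad\Lambda=\frac{S\Delta\ln K}{\delta}.
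\end{equation}
We write $X\preceq Y$ if $X\leqslant\Lambda^cY$ for an absolute constant $c$. Since $\Lambda>2$, this notation absorbs absolute constants, as well as $S$, $R$, $G$ and $1/\beta$. A realization of the gains is \emph{regular} if the event of Lemma \ref{LemLoad} holds and every gain is at most $G$. This has probability at least $1-2\beta$. In a regular realization, $T_s^*\geqslant1/R$, and $T_s(\bs x)\leqslant G$ for every profile.

Consider a price vector $\bs y\in\mathbb R^S$ and a tolerance $r\geqslant0$. The \emph{preferred channel} $t_k(\bs y)$ of transmitter $k$ maximizes $\ln g_{k,s}-y_s$, with ties broken by index. It belongs to the \emph{candidate set}
\begin{equation}\label{EqCand}
A_k(\bs y,r)=\big\{t:\ \ln g_{k,t}-y_t\geqslant\ln g_{k,s}-y_s-r-RP_kg_{k,s}\ \text{ for all }s\big\}.
\end{equation}
Transmitter $k$ can compute this set, and is called \emph{undecided} if the set has at least two elements. For a vector $\bs w$, let $\osc(\bs w)=\max_sw_s-\min_sw_s$. Logarithms of vectors are taken coordinatewise.

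\begin{lemma}[Undecided Transmitters]\label{LemMarginal}
There are an absolute constant $C_0\geqslant1$ and events $M_k(r)$, determined by the gains, such that
\begin{equation}\label{EqMarg}
\Pr(M_k(r))\leqslant C_0S^2(r+RP_k)
\end{equation}
and the following holds in every regular realization. For every $\bs y$ with $\osc(\bs y-\ln\bs T^*)\leqslant r$, we have $x_k^*\in A_k(\bs y,r)$, and $M_k(r)$ occurs if $k$ is undecided.
\end{lemma}

The events $M_k(r)$ do not depend on $\bs y$. The lemma can therefore be applied to prices computed from the gains.

\begin{lemma}[Stability]\label{LemStable}
There is an absolute constant $c$ such that, outside an event of probability $\beta$, every regular realization has the following property. If $\phi(\bs x)\geqslant\phi(\bs x^*)-\Gamma$ with $\Gamma\leqslant\Lambda^{-c}$, then
\begin{equation}
\|\ln\bs T(\bs x)-\ln\bs T^*\|_\infty\preceq\sqrt\Gamma,
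\end{equation}
and every $k$ with $x_k\neq x_k^*$ satisfies $P_k\preceq\sqrt\Gamma$.
\end{lemma}

\begin{lemma}[Balance]\label{LemBalance}
There is a number $D$, with $1\leqslant D\preceq1$, such that, outside an event of probability $\beta$, every regular realization has the following property. For every $i<S$, any two channels $s,t$ outside $\{x_1^*,\dots,x_{i-1}^*\}$ satisfy $|\ln(T_s^*/T_t^*)|\leqslant Dv_i$.
\end{lemma}

\section{Signaling Cost Analysis and Special Cases}\label{SecMain}

\subsection{General Results}

Let $\beps=\eps+1/K$ and $\log_2^+z=\max\{0,\log_2z\}$, and define
\begin{equation}\label{EqF}
F(\eps)=\sum_{i=1}^{S-1}\log_2^+\frac{v_i}{\eps+1/K}.
\end{equation}

\begin{theorem}[Achievability]\label{ThDirect}
For all $S\geqslant2$, $K\geqslant2S$, all powers, $\eps\in[0,1]$ and $\delta\in(0,1)$, there is a protocol with $O(\log(\Lambda/\beps))$ slots and at most
\begin{equation}
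F(\eps)+O(S\log\log K)+(S\Delta/\delta)^{O(1)}
\end{equation}
feedback bits such that, with probability at least $1-\delta$:
\begin{itemize}
\item[(i)] the output is an $\eps$-NE, and it equals $\bs x^*$ if $\eps\leqslant1/K$;
\item[(ii)] the reports contain $\Lambda^{O(1)}$ bits in total.
\end{itemize}
The loads need only be measured to $O(\log(K\Lambda))$ bits. All implied constants are absolute.
\end{theorem}

\begin{theorem}[Converse]\label{ThConverse}
Fix $S\geqslant2$. The following statements hold uniformly in $\eps\in[0,1]$, even if the receiver knows all the gains.
\begin{itemize}
\item[(i)] For every $\Delta_0\geqslant1$ there are $\delta_0,C>0$, depending only on $S$ and $\Delta_0$, such that $\ell^*(\eps,\delta_0)\geqslant F(\eps)-C\log\log K$ whenever $\Delta\leqslant\Delta_0$.
\item[(ii)] If $P_1=\dots=P_K$, a protocol with at most $F(\eps)-S\log_2\log_2K$ feedback bits outputs an $\eps$-NE with probability tending to zero as $K\to\infty$, uniformly in the noise power.
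\end{itemize}
\end{theorem}

The proofs are in Appendices \ref{AppDirect} and \ref{AppConverse}. Together they give, for fixed $S$, $\Delta_0$ and $\delta\leqslant\delta_0$,
\begin{equation}\label{EqLaw}
\ell^*(\eps,\delta)=F(\eps)+O(\log\log K),
\end{equation}
uniformly over $\eps$ and over all powers with $\Delta\leqslant\Delta_0$.

Formula \eqref{EqF} is the reverse water-filling rate \cite{CT} of $S-1$ independent Gaussian variables with standard deviations $v_1,\dots,v_{S-1}$, at distortion level $\beps^{\,2}$. The reason is that only the $S-1$ ratios between the loads matter to the transmitters. When the strongest transmitters occupy different channels, fading moves these ratios by about $v_1,\dots,v_{S-1}$. The ratios must be known to within $\eps$. A precision of order $1/K$ is always enough, since this is the spacing between the gain ratios of the transmitters.

\subsection{The Protocol}\label{SecProtocol}

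The receiver discovers the load ratios of $\bs x^*$ one binary digit at a time. Let $r_0=5\ln(RG)$ and $r_j=2^{-j}r_0$. Let $U$ be a shared random number, uniform on $[r_0/4,3r_0/4]$, and put
\begin{equation}
u_s=U+\ln(T_s^*/T_1^*),\qquad y_s^{(j)}=r_j\lfloor u_s/r_j\rfloor .
\end{equation}
In a regular realization, $0<u_s<r_0$. Hence $\bs y^{(0)}=\bs0$, $\bs y^{(j)}\in[0,r_0]^S$ and $\osc(\bs y^{(j)}-\ln\bs T^*)\leqslant r_j$.

There are slots $j=0,\dots,J$. The parameters $J$ and $\xi\in(0,1)$ are fixed in Appendix \ref{AppDirect}. Unless an error has occurred, slot $j$ starts with $\bs y=\bs y^{(j)}$ known to all. With $r=r_j$, it proceeds as follows.
\begin{enumerate}
\item Every transmitter uses its preferred channel $t_k=t_k(\bs y)$. The receiver measures the resulting loads $\bs T^0$.
\item Each transmitter $k<S$ reports, and we set $p_k=1$ for it. Each undecided transmitter $k\geqslant S$ reports independently with probability $p_k=\min\{1,P_k/(\xi r)\}$. A report contains $k$, $t_k$, $A_k=A_k(\bs y,r)$ and the rounded gains of $k$.
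\item Let $\bs d_{k,s}=P_k(g_{k,s}\bs e_s-g_{k,t_k}\bs e_{t_k})$, where $\bs e_s$ is a unit vector, be the change of loads when $k$ moves to $s$. The receiver considers the \emph{trial vectors}
\begin{equation}\label{EqTrial}
\bs T^0+\sum_{k\text{ reporting}}\frac{\bs d_{k,s_k}}{p_k},\qquad s_k\in A_k .
\end{equation}
A vector $\bs T$ is \emph{admissible} if $\min_sT_s\geqslant1/(2R)$ and $\osc(\bs y-\ln\bs T)\leqslant2r$. The receiver selects an admissible trial vector $\hat{\bs T}$ that maximizes $\sum_s\ln\hat T_s$.
\item If $j<J$, the receiver uses $\hat{\bs T}$ to compute the next digit of each $u_s$, and broadcasts the digits that the transmitters cannot infer. If $j=J$, it broadcasts the selected channels $s_k$ of the undecided transmitters with $P_k\geqslant r_J$. These transmitters move there, and all the others stay on their preferred channels.
\end{enumerate}
If a step cannot be carried out, the receiver sends an arbitrary message of the prescribed length.

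\subsection{The Case of Equal Powers}

\begin{corollary}\label{CorEqual}
Fix $S\geqslant2$ and any $\delta\in(0,1)$. If $P_k/\sigma^2=\SNR$ for all $k$, then, uniformly in $\SNR$,
\begin{equation}
\ell^*(0,\delta)=(S-1)\log_2^+\frac{K^{3/2}\,\SNR}{1+K\,\SNR}+O(\log\log K).
\end{equation}
\end{corollary}
\begin{IEEEproof}
Here $v_i=\sqrt{K-i+1}\;\SNR/(1+K\,\SNR)$, and $\Delta\leqslant2$ when $K\geqslant4S$. Apply Theorem \ref{ThDirect} and Theorem \ref{ThConverse}(ii).
\end{IEEEproof}

At a fixed SNR the leading term is $\frac{S-1}{2}\log_2K$. It vanishes when $\SNR\leqslant K^{-3/2}$. This locates, for large networks, the low SNR regime in which \cite{PLD} found that two transmitters need no coordination.

\subsection{The Case of Path Loss}

If the transmitters are spread evenly over a disc and the path loss exponent is $2a$, then $P_k$ is proportional to $k^{-a}$. Partial power control lowers $a$.

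\begin{corollary}\label{CorPath}
Fix $S\geqslant2$, $a\geqslant0$ and a sufficiently small $\delta>0$. If $P_k$ is proportional to $k^{-a}$ and $\sigma^2\leqslant1/2$, then
\begin{equation}
\ell^*(0,\delta)=(S-1)\min\{1,\max\{a,\tfrac12\}\}\log_2K+O(\log\log K).
\end{equation}
\end{corollary}
\begin{IEEEproof}
The parameter $\Delta$ is bounded in terms of $S$ and $a$. For $i<S$, the number $v_i$ is within a constant factor of $(\sum_kk^{-2a})^{1/2}/\sum_kk^{-a}$. Up to logarithmic factors, this is $K^{-1/2}$ for $a\leqslant1/2$, $K^{a-1}$ for $1/2\leqslant a\leqslant1$, and $1$ for $a\geqslant1$. Apply \eqref{EqLaw}.
\end{IEEEproof}

\subsection{The Case of Worst-Case Gains}

Some assumption on the gains is necessary. The next proof adapts the binary search argument for learning thresholds \cite{Lit}.

\begin{proposition}\label{PropWorst}
For $S=2$ and every $K\geqslant4$, there are powers with $\Delta\leqslant3$ for which any protocol that outputs an NE for all nonnegative real gains needs at least $K-1$ feedback bits.
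\end{proposition}
\begin{IEEEproof}
Before normalization, let $\sigma^2=P_1=1$ and $P_k=P$ for $k\geqslant2$. Given bits $b_2,\dots,b_K$, define the binary fractions $\alpha=0.b_2\dots b_K1$ and $\alpha_k=0.b_2\dots b_{k-1}1$. Give transmitter $1$ the gains $(\alpha,0)$, and transmitter $k\geqslant2$ the gains $(1+\alpha_k,1)$.

In an NE, transmitter $1$ uses channel $1$, so the loads tend to $(1+\alpha,1)$ as $P\to0$. For small enough $P$, transmitter $k$ must use channel $1$ if $\alpha_k>\alpha$, that is, if $b_k=0$, and channel $2$ otherwise. Two strings that first differ at $b_k$ give transmitter $k$ the same gains and require different actions. They must therefore produce different feedback.
\end{IEEEproof}

\section{Conclusions}\label{SecConc}

Under independent Rayleigh fading and equal bandwidths, the rarity of the equilibria of the CS game does not make them expensive to reach. For a fixed number of channels, bounded $\Delta$ and a small failure probability, the feedback needed is given by \eqref{EqF} within $O(\log\log K)$ bits. That amount suffices to select the SIC-optimal NE, and only polylogarithmically many transmitters ever send a report.

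Several questions remain open. The bounds are not shown to match when $S$ grows with $K$, and the order of the second term in \eqref{EqLaw} is unknown. Unequal bandwidths and correlated fading are not covered. Finally, we have counted communication only. The maximization over \eqref{EqTrial} may be computationally expensive, and transmitters are assumed to report truthfully.

\appendices

\section{Proofs of Lemmas \ref{LemLoad}--\ref{LemBalance}}\label{AppLemmas}

\subsection{Proof of Lemma \ref{LemLoad}}

Consider a $1$-NE and a channel $t$. Call $P_kg_{k,x_k}/T_{x_k}=\gamma_k/(1+\gamma_k)$ the share of transmitter $k$. The shares on each channel sum to at most one. If $x_k\neq t$ and $\gamma_k\leqslant1$, then $P_kg_{k,t}/T_t\leqslant2\gamma_k$, which is at most four times the share of $k$. If $x_k=t$, then $P_kg_{k,t}/T_t$ equals the share. Each channel has at most one transmitter with $\gamma_k>1$. Hence there is a set $\mc D$ of at most $S-1$ transmitters such that
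\begin{equation}\label{EqShares}
\sum_{k\notin\mc D}P_kg_{k,t}\leqslant4S\,T_t .
\end{equation}

Split the transmitters $k\geqslant S$ into $S$ classes according to $k$ modulo $S$. Since the powers are sorted, each class has total power $\mu\geqslant Q/S$, where $Q=\sum_{k\geqslant2S}P_k$. Put $\theta=\beta/(4S^2)$. If the sum of $P_kg_{k,t}$ over a class is below $\theta\mu$, then the members with $g_{k,t}<2\theta$ carry more than half of its power. By Markov's inequality, this has probability at most $4\theta$. With probability at least $1-\beta$, it happens for no class and no channel.

Some class avoids $\mc D$, so \eqref{EqShares} then gives $T_t\geqslant\theta Q/(4S^2)$. Also $T_t\geqslant\sigma^2$. Averaging the two bounds gives $T_t\geqslant\theta(\sigma^2+Q)/(8S^2)$, as claimed. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{LemMarginal}}

Let $\bs T^{k,t}$ be the load vector of the maximizer of $\phi$ among the profiles with $x_k=t$, with ties broken in a fixed order. It does not depend on $g_{k,s}$ for $s\neq t$, and it equals $\bs T^*$ when $t=x_k^*$. Let $M_k(r)$ be the event that, for some $s\neq t$,
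\begin{equation}\label{EqMdef}
\Big|\ln\frac{g_{k,s}}{T_s^{k,t}}-\ln\frac{g_{k,t}}{T_t^{k,t}}\Big|\leqslant2r+RP_k(g_{k,s}+g_{k,t}).
\end{equation}

Fix $s\neq t$ and condition on all the gains except $g=g_{k,s}$. Then \eqref{EqMdef} reads $|\ln g-z|\leqslant a+bg$, where $z$ is fixed, $a=2r+RP_kg_{k,t}$ and $b=RP_k$. For $g\in(i-1,i]$, the density of $\ln g$ is $ge^{-g}\leqslant ie^{1-i}$. The conditional probability is thus at most $\sum_{i\geqslant1}2(a+bi)\,ie^{1-i}=O(a+b)$. Averaging over $g_{k,t}$ and summing over $s,t$ proves \eqref{EqMarg}.

Now take a regular realization, $t=x_k^*$ and $s\neq t$. Condition \eqref{EqNE} with $\eps=0$ can be rearranged as
\begin{equation}
\ln\frac{g_{k,s}}{T_s^*}-\ln\frac{g_{k,t}}{T_t^*}\leqslant\ln\Big(1+\frac{P_kg_{k,s}}{T_s^*}\Big)\leqslant RP_kg_{k,s}.
\end{equation}
Replacing $\ln\bs T^*$ by $\bs y$ changes the left side by at most $r$, so $t\in A_k(\bs y,r)$. If $s\in A_k(\bs y,r)$ as well, then \eqref{EqCand} shows that the left side is at least $-2r-RP_kg_{k,t}$. Thus \eqref{EqMdef} holds. \hfill$\blacksquare$

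\subsection{Proof of Lemma \ref{LemStable}}

Let $\phi_{k,s}$ be the maximum of $\phi$ subject to $x_k=s$. Fix all the gains except $g_{k,s}$ at values not exceeding $G$. On $0\leqslant g_{k,s}\leqslant G$, the function $\phi_{k,s}$ increases with slope at least $P_k/G$, while $\max_{t\neq s}\phi_{k,t}$ is constant. The two are within $\beta P_k^2/(2SG)$ of each other on a set of length at most $\beta P_k/S$. The density of $g_{k,s}$ is at most one. Summing over $k$ and $s$ shows that, outside an event of probability $\beta$, every regular realization satisfies
\begin{equation}
x_k\neq x_k^*\quad\Longrightarrow\quad\phi(\bs x)<\phi(\bs x^*)-\frac{\beta P_k^2}{2SG}
\end{equation}
for all $k$ and $\bs x$. This proves the second claim.

For each $k$ with $x_k\neq x_k^*$, let $\bs d_k$ be the change of loads when $k$ moves from $x_k^*$ to $x_k$. Consider the polytope of vectors $\bs\lambda$ with entries in $[0,1]$ and $\sum_k\lambda_k\bs d_k=\frac12\sum_k\bs d_k$. A vertex of it has at most $S$ fractional entries. Take such a vertex and, starting from $\bs x^*$, move each $k$ to $x_k$ independently with probability $\lambda_k$.

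The resulting loads have mean $\bs m=(\bs T(\bs x)+\bs T^*)/2$, and $m_s\geqslant1/(2R)$. Each load deviates from its mean by at most $b=SG\max_{k:\,x_k\neq x_k^*}P_k\preceq\sqrt\Gamma$. If $c$ is large enough, then $2Rb\leqslant1/2$. Since $\ln(1+z)\geqslant z-z^2$ for $|z|\leqslant1/2$, the expected potential is at least $\sum_s\ln m_s-4SR^2b^2$. It is also at most $\phi(\bs x^*)$. Using
\begin{equation}
\sum_s\ln m_s=\frac{\phi(\bs x)+\phi(\bs x^*)}{2}+\sum_s\ln\cosh\Big(\frac12\ln\frac{T_s(\bs x)}{T_s^*}\Big),
\end{equation}
we find that the last sum is at most $\Gamma/2+4SR^2b^2\preceq\Gamma$. The first claim follows, for large enough $c$, from $\ln\cosh z\geqslant\frac14\min\{z^2,1\}$. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{LemBalance}}

Fix $i<S$ and define
\begin{equation}
Q_s(\bs y)=\sum_{k\geqslant i:\ t_k(\bs y)=s}P_kg_{k,s},\qquad\bar Q_s(\bs y)=\E\,Q_s(\bs y).
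\end{equation}
Suppose $y_s\geqslant y_t$. If $k$ prefers $s$, then it prefers $t$ after $g_{k,s}$ and $g_{k,t}$ are exchanged, except for ties of probability zero. The exchange preserves the law of the gains, so $\bar Q_s(\bs y)\leqslant\bar Q_t(\bs y)$.

For given gains, the preferred channels are constant on each face of an arrangement of at most $KS^2$ hyperplanes in $\mathbb R^S$. They therefore form at most $(KS)^{O(S)}$ patterns as $\bs y$ varies. Symmetrization and the maximal inequality give
\begin{equation}\label{EqSup}
\E\sup_{\bs y}|Q_s(\bs y)-\bar Q_s(\bs y)|\leqslant O\big(\sqrt{S\ln(KS)}\big)\;\E\Big(\sum_{k\geqslant i}P_k^2g_{k,s}^2\Big)^{1/2}\preceq v_i .
\end{equation}
By \eqref{EqMarg}, the total power of the transmitters $k\geqslant i$ for which $M_k(0)$ occurs has mean at most $C_0S^2Rv_i^2\preceq v_i$. By Markov's inequality, outside an event of probability $\beta$, this total and the suprema in \eqref{EqSup} are $\preceq v_i$ for all $i$ and $s$.

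Take $\bs y=\ln\bs T^*$ in a regular realization. By Lemma \ref{LemMarginal}, $x_k^*=t_k(\bs y)$ unless $M_k(0)$ occurs. A channel $s$ used by none of the first $i-1$ transmitters therefore satisfies $|T_s^*-\sigma^2-\bar Q_s(\bs y)|\preceq v_i$. If $s$ and $t$ are two such channels and $T_s^*\geqslant T_t^*$, then $\bar Q_s(\bs y)\leqslant\bar Q_t(\bs y)$, so $T_s^*-T_t^*\preceq v_i$. Dividing by $T_t^*\geqslant1/R$ completes the proof. \hfill$\blacksquare$

\section{Proof of Theorem \ref{ThDirect}}\label{AppDirect}

Let $N=\lceil2C_0S^2R/\beta\rceil$, and let $J$ be the least integer with
\begin{equation}\label{EqrJ}
r_J\leqslant\frac{\beps}{16G^2R^2N}.
\end{equation}
Then $\beps\preceq r_J$ and $J=O(\log(\Lambda/\beps))\preceq1$. Note also that $e^{r_0}\preceq1$. With $D$ from Lemma \ref{LemBalance}, set
\begin{equation}
\eta=\frac{\beta}{4SJ},\qquad\tau=\frac{\eta}{2DS},\qquad\xi=\Lambda^{-c_1}.
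\end{equation}
The absolute constant $c_1$ is chosen at the end of the second step. Until then, the constants hidden in $\preceq$ do not depend on it.

We restrict attention to regular realizations for which the conclusions of Lemmas \ref{LemStable} and \ref{LemBalance} hold. This excludes probability at most $4\beta$. The first two steps analyze slot $j$ when it is run with the correct prices $\bs y=\bs y^{(j)}$ and with $r=r_j$. These prices are independent of the coins used for reporting.

\textbf{First Step: the trial vectors approximate the true load vectors.}
Let $\mc L$ be the set of undecided transmitters with $p_k<1$. They have $P_k<\xi r$. By Lemma \ref{LemMarginal}, the number of reports is bounded by a random variable of mean at most $S+C_0S^2(1/\xi+R)$. Likewise, $\sum_{k\in\mc L}P_k$ is bounded by one of mean at most $C_0S^2(1+R)r$. Except with probability $\beta/(J+1)$, we thus have
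\begin{equation}\label{EqReports}
\text{number of reports}\preceq1/\xi,\qquad\sum_{k\in\mc L}P_k\preceq r .
\end{equation}

Put $\pi_s=e^{-y_s}\leqslant1$, and equip $\mathbb R^S$ with the norm
\begin{equation}
\|\bs d\|=\frac{\|\bs d\|_\infty}{r}+\frac{|\langle\bs\pi,\bs d\rangle|}{r^2}.
\end{equation}
For $k\in\mc L$ and $s\in A_k$, definition \eqref{EqCand} gives
\begin{equation}
0\leqslant\pi_{t_k}g_{k,t_k}-\pi_sg_{k,s}\leqslant G(r+RGP_k)\preceq r .
\end{equation}
Hence $a_k=\max_{s\in A_k}\|\bs d_{k,s}\|$ satisfies $a_k\preceq P_k/r=\xi p_k$, and $\sum_{k\in\mc L}a_k\preceq1$.

Let $I_k$ indicate that $k$ reports, and consider the Minkowski sums
\begin{equation}
Z=\sum_{k\in\mc L}\{\bs d_{k,s}:s\in A_k\},\qquad
\hat Z=\sum_{k\in\mc L}\frac{I_k}{p_k}\{\bs d_{k,s}:s\in A_k\}.
\end{equation}
Write $h_k(\bs w)=\max_{s\in A_k}\langle\bs w,\bs d_{k,s}\rangle$. The Hausdorff distance between the convex hulls of $Z$ and $\hat Z$ is the supremum, over the dual unit ball, of
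\begin{equation}\label{EqSupport}
\Big|\sum_{k\in\mc L}\Big(\frac{I_k}{p_k}-1\Big)h_k(\bs w)\Big| .
\end{equation}

Condition on the gains and on $U$. For fixed $\bs w$, the summands in \eqref{EqSupport} are independent and centered. They are bounded by $a_k/p_k\preceq\xi$, and their total variance is at most $\sum_ka_k^2/p_k\preceq\xi$. As a function of $\bs w$, the sum is Lipschitz with constant $\sum_k(I_k/p_k+1)a_k$, whose mean is $\preceq1$. Apply Bernstein's inequality on a $\xi$-net of the dual ball with at most $(3/\xi)^S$ points, and Markov's inequality to the Lipschitz constant. Except with probability $\beta/(J+1)$, the supremum of \eqref{EqSupport} is
\begin{equation}
\preceq\sqrt{\xi\ln(3/\xi)}+\xi\ln(3/\xi)\preceq\xi^{1/3}.
\end{equation}
By (F1), both $Z$ and $\hat Z$ are within distance $\preceq\xi$ of their convex hulls.

Since $1/r\preceq K$, rounding the reported gains and measured loads to $O(\log(K\Lambda/\xi))$ bits moves each trial vector by at most $\xi$ in norm. Transmitters with $p_k=1$ enter \eqref{EqTrial} with their true contributions. We conclude that, for some $\omega\preceq\xi^{1/3}$:
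\begin{itemize}
\item[(a)] for every profile $\bs x$ with $x_k\in A_k$ for all $k$, some trial vector is within $\omega$ of $\bs T(\bs x)$;
\item[(b)] every trial vector, with choices $(s_k)$, is within $\omega$ of $\bs T(\bs x)$ for a profile in which $x_k=s_k$ for all reporting $k$ with $p_k=1$.
\end{itemize}

\textbf{Second Step: the receiver locates the optimum.}
Let $f(\bs T)=\sum_s\ln T_s$. Suppose that
\begin{equation}\label{EqRegion}
\min_sT_s\geqslant\frac1{4R},\qquad\osc(\bs y-\ln\bs T)\leqslant3r .
\end{equation}
Put $\lambda=1/(\pi_1T_1)\preceq1$. Then $|1/T_s-\lambda\pi_s|\leqslant\lambda(e^{3r}-1)\preceq r$ for every $s$, and so
\begin{equation}\label{EqGrad}
|\langle\nabla f(\bs T),\bs d\rangle|\preceq|\langle\bs\pi,\bs d\rangle|+r\|\bs d\|_\infty=r^2\|\bs d\| .
\end{equation}
For large enough $c_1$, we have $8Rr_0\omega\leqslant1$. Every point within $\omega$ of $\bs T^*$ is then admissible, and every point within $\omega$ of an admissible point satisfies \eqref{EqRegion}.

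By Lemma \ref{LemMarginal} and (a), some trial vector $\tilde{\bs T}$ is within $\omega$ of $\bs T^*$. It is admissible, so $f(\hat{\bs T})\geqslant f(\tilde{\bs T})$. Let $\bs x$ be the profile that (b) associates with $\hat{\bs T}$. Integrating \eqref{EqGrad} from $\bs T^*$ to $\tilde{\bs T}$, and from $\hat{\bs T}$ to $\bs T(\bs x)$, gives
\begin{equation}
\phi(\bs x^*)-\phi(\bs x)\preceq\omega r^2 .
\end{equation}
For large enough $c_1$, Lemma \ref{LemStable} applies. It yields $\|\ln\hat{\bs T}-\ln\bs T^*\|_\infty\preceq\xi^{1/6}r$, and $P_k\preceq\xi^{1/6}r$ whenever $x_k\neq x_k^*$. Since $1/\tau\preceq1$, we can now fix $c_1$ so that $\xi\leqslant\tau$ and
\begin{equation}\label{EqEstimate}
\|\ln\hat{\bs T}-\ln\bs T^*\|_\infty\leqslant\tau r,\qquad
s_k=x_k^*\ \text{ for every reporting $k$ with }P_k\geqslant\tau r .
\end{equation}
Except with probability $2\beta$, \eqref{EqReports} and \eqref{EqEstimate} hold for all $j=0,\dots,J$.

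\textbf{Third Step: the digits and their cost.}
Given the gains, $u_s$ is uniform on an interval whose length is a multiple of $r_{j+1}$. It is within $\eta r_j$ of a multiple of $r_{j+1}$ with probability $4\eta$. Except with probability $\beta$, this happens for no $s$ and no $j<J$. By \eqref{EqEstimate}, the estimate $U+\ln(\hat T_s/\hat T_1)$ is within $2\tau r_j\leqslant\eta r_j$ of $u_s$. The receiver therefore finds $\bs y^{(j+1)}$ exactly.

The digits of $u_1=U$ are known to all. The others are sent in one of two ways.
\begin{itemize}
\item If $2Dv_{S-1}>\eta r_j$, the receiver sends all $S-1$ digits.
\item Otherwise, let $m\leqslant S-2$ be the number of indices $i<S$ with $Dv_i>\eta r_j$. For $i\leqslant m$ we have $v_i>2v_{S-1}$. Hence $SP_i^2\geqslant v_i^2-v_{S-1}^2\geqslant\frac34v_i^2$, and $P_i\geqslant\tau r_j$. By \eqref{EqEstimate}, the receiver knows $x_1^*,\dots,x_m^*$. It announces those not yet announced. By Lemma \ref{LemBalance}, the values $u_s$ of all the other channels are within $Dv_{m+1}\leqslant\eta r_j$ of each other, so they have the same next digit. There are thus at most $m+1$ groups of channels with a common digit. The digit of the group containing channel $1$ is known, and $m$ bits suffice.
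\end{itemize}
By induction on $j$, every slot is indeed run with the correct prices. All message lengths depend only on known parameters.

In both cases, the number of digits sent in slot $j$ is at most the number of $i<S$ with $r_j<2Dv_i/\eta$. Including the announcements, the slots $j<J$ cost at most
\begin{equation}\label{EqDigits}
\sum_{i=1}^{S-1}\log_2^+\frac{2Dv_i}{\eta r_J}+S\lceil\log_2S\rceil\leqslant F(\eps)+O(S\log\Lambda)
\end{equation}
bits.

\textbf{Fourth Step: the last message.}
Write $r=r_J$. By \eqref{EqMarg}, the expected number of transmitters with $P_k\geqslant r$ for which $M_k(r)$ occurs is at most $2C_0S^2R$. Except with probability $\beta$, there are at most $N$ of them. Give every transmitter an independent, uniform, shared label in $\{1,\dots,\lceil N^2/\beta\rceil\}$. Except with probability $\beta$, these transmitters have distinct labels.

By \eqref{EqEstimate}, the receiver knows $x_k^*$ for each undecided $k$ with $P_k\geqslant r$. It sends their labels and channels in a list padded to $N$ entries. This costs $O(N\log(NS/\beta))=(S\Delta/\delta)^{O(1)}$ bits. Together with \eqref{EqDigits}, this gives the stated feedback bound.

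The output can differ from $\bs x^*$ only at transmitters with $P_k<r$ for which $M_k(r)$ occurs. Each such event has probability at most $\beta Nr$. If $\eps\leqslant1/K$, then $KNr\leqslant1$ by \eqref{EqrJ}. Except with probability $\beta$, none of them occurs and the output is $\bs x^*$.

Suppose instead that $\eps>1/K$. Except with probability $\beta$, these transmitters have total power at most $Nr$. The output loads $\bs T$ then satisfy $\|\bs T-\bs T^*\|_\infty\leqslant b=GNr$. Each transmitter $k$ ends on a channel $t$ that is either $x_k^*$ or $t_k(\bs y)$. In both cases, for $s\neq t$,
\begin{equation}
g_{k,s}(T_t^*-P_kg_{k,t})\leqslant e^rg_{k,t}T_s^* .
\end{equation}
This implies $g_{k,s}/g_{k,t}\leqslant(e^rT_s^*+P_kg_{k,s})/T_t^*\leqslant4GR$. Consequently,
\begin{equation}
g_{k,s}(T_t-P_kg_{k,t})\leqslant g_{k,t}(e^rT_s^*+4GRb)\leqslant(1+\eps)\,g_{k,t}(T_s^*-b)\leqslant(1+\eps)\,g_{k,t}T_s .
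\end{equation}
The middle inequality holds because $T_s^*\geqslant1/R$ and $2r+4GR^2b+2Rb\leqslant8G^2R^2Nr\leqslant\beps/2\leqslant\eps$. The output is therefore an $\eps$-NE.

The excluded events have total probability at most $10\beta=\delta$. Finally, \eqref{EqReports} bounds the reports by $\Lambda^{O(1)}$ bits in each of the $J+1\preceq1$ slots. \hfill$\blacksquare$

\section{Proof of Theorem \ref{ThConverse}}\label{AppConverse}

By conditioning on the randomness, we may assume that the protocol is deterministic. We use only that the final channel of a transmitter is a function of its own gains and of the feedback, which takes at most $2^\ell$ values. The weak transmitters will confine the load ratios to a small set, and the strong ones will make it unlikely that the ratios fall in that set.

In this appendix, $\beta\in(0,1)$ is a fixed number, $R=32S^4\Delta_0/\beta$ and $\theta=1/(4R^2)$. The positive constants $c,C$ depend only on $S$, $\Delta_0$ and $\beta$, and may change from line to line. We may assume that $K$ is large, since $F(\eps)\leqslant S\log_2K$.

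Let $\mc B=[1/R,R]^S$, and let $E$ be the event that every $\eps$-NE has its load vector in $\mc B$. We use the following observation.
\begin{itemize}
\item[(O)] If $\bs T\in\mc B$, a transmitter with $g_{k,s}\geqslant1$ cannot satisfy \eqref{EqNE} on a channel $t$ with $g_{k,t}\leqslant\theta$.
\end{itemize}
Indeed, \eqref{EqNE} would give $T_t\leqslant\theta+2\theta R<1/R$.

\textbf{First Step: the weak transmitters confine the load ratios.}
Call $k$ \emph{weak} if $k>K/2$. A weak transmitter has $P_k\leqslant2/K$. For $s<S$, it is a \emph{probe} for $s$ if $g_{k,S}\in[1,2]$, if $g_{k,t}\leqslant\theta$ for all $t\notin\{s,S\}$, and if
\begin{equation}
\psi_k=\ln(g_{k,s}/g_{k,S})\in[-2\ln R,\,2\ln R].
\end{equation}
For any subinterval $I$ of this range, a weak transmitter is a probe for $s$ with $\psi_k\in I$ with probability at least $c|I|$. Let $\lambda=C\ln K/K$ with $C$ large, and apply a union bound over a grid of step $\lambda/3$. With probability $1-o(1)$, for each $s<S$, every subinterval of length $\lambda$ contains the value $\psi_k$ of a probe for $s$. Call this event $H_1$.

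Assume $H_1$, and fix the gains and channels of the weak transmitters. Let $\mc T$ be the set of $\bs T\in\mc B$ at which all of them satisfy \eqref{EqNE}. If $\mc T$ is nonempty, then by (O) every probe for $s$ is on channel $s$ or $S$. The gains of a probe are at most $2R^2$, so it accounts for a fraction at most $4R^3/K$ of its load. With $\kappa=\eps+8R^3/K$, condition \eqref{EqNE} gives, for every $\bs T\in\mc T$,
\begin{equation}
\ln(T_s/T_S)\leqslant\psi_k+\kappa\ \text{ if $k$ is on $s$},\qquad
\ln(T_s/T_S)\geqslant\psi_k-\kappa\ \text{ if $k$ is on $S$}.
\end{equation}
Suppose that two points of $\mc T$ had values of $\ln(T_s/T_S)$ more than $\lambda+2\kappa$ apart. Some $\psi_k$ would lie between these values, at distance more than $\kappa$ from each, and both alternatives would fail. Hence, on $\mc T$, each $\ln(T_s/T_S)$ lies in an interval of length at most $C\beps\ln K$.

\textbf{Second Step: the strong transmitters spread the loads.}
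A transmitter $k\leqslant K/2$ is a \emph{captive} of $s$ if $g_{k,s}\in[1,2]$ and $g_{k,t}\leqslant\theta$ for all $t\neq s$. This has a constant probability $q>0$. Let $V_s^2$ be the sum of $P_k^2$ over the captives of $s$. Let $H_2$ be the event that $V_s\geqslant c_2v_s$ for all $s<S$, where $c_2>0$ is a constant fixed in the third step.

Condition on which transmitters are captives of which channels, and on all the gains except the gain of each captive on its own channel. This determines $H_1$ and $H_2$, which we assume to hold. The remaining gains are independent, with densities at most $2$.

Fix one value of the feedback. It determines the channels of all the transmitters that are not captives, and hence the set $\mc T$. Suppose that this feedback is sent, that $E$ holds, and that the output is an $\eps$-NE. By (O), every captive is on its own channel. Therefore the vector with coordinates
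\begin{equation}\label{EqHyp}
b_s+\sum_{k\text{ captive of }s}P_kg_{k,s}
\end{equation}
lies in $\mc T$, where the constants $b_s$ collect the noise and the other transmitters.

We bound the probability that \eqref{EqHyp} lies in $\mc T$, without conditioning on the feedback actually sent. Its coordinates are independent. By (F2), coordinate $s<S$ has density at most $2\sqrt2/V_s$. Given the last coordinate, the first step confines each of the others to an interval of length at most $C\beps\ln K$. The probability is thus at most
\begin{equation}
\prod_{s=1}^{S-1}\min\Big\{1,\frac{C\beps\ln K}{v_s}\Big\}\leqslant(C\ln K)^{S-1}2^{-F(\eps)} .
\end{equation}
Summing over the values of the feedback gives
\begin{equation}\label{EqConverse}
\Pr(\text{the output is an $\eps$-NE})\leqslant1-\Pr(E\cap H_1\cap H_2)+(C\ln K)^{S-1}2^{\ell-F(\eps)} .
\end{equation}

\textbf{Third Step: the probability of $E\cap H_1\cap H_2$.}
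Let $E_0$ be the intersection of the event of Lemma \ref{LemLoad} with the event that $\sum_{k\geqslant S}P_kg_{k,s}\leqslant S/\beta$ for all $s$. It has probability at least $1-2\beta$ and involves only the transmitters $k\geqslant S$. If $E_0$ holds and
\begin{equation}\label{EqTop}
\sum_{k<S}P_kg_{k,s}\leqslant2\qquad\text{for all }s,
\end{equation}
then $E$ holds, because $3+S/\beta\leqslant R$.

Let $X_s$ be the part of $V_s^2$ due to the transmitters $k\geqslant S$. For $K\geqslant4S$, its mean $\mu=q\sum_{S\leqslant k\leqslant K/2}P_k^2$ is at least $qv_S^2/4$. Its variance is at most $P_S^2\mu$, so
\begin{equation}\label{EqCheb}
\Pr(X_s<\mu/2\text{ for some }s)\leqslant4SP_S^2/\mu .
\end{equation}

For part (i), take $\beta=1/8$. Let $E_1$ be the event that transmitter $s$ is a captive of channel $s$ for every $s<S$. It has probability $q^{S-1}$ and is independent of the gains of the transmitters $k\geqslant S$. It implies \eqref{EqTop} and $V_s^2=P_s^2+X_s$.

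If $4SP_S^2/\mu\leqslant\beta$, then all the $X_s$ are at least $\mu/2$ with probability at least $1-\beta$. Otherwise, $P_s^2\geqslant\beta\mu/(4S)$ for all $s<S$. In either case, on $E_1$,
\begin{equation}
V_s^2\geqslant c\,(P_s^2+v_S^2)\geqslant\frac cS\,v_s^2 ,
\end{equation}
which is $H_2$ for a suitable $c_2$. For large $K$, it follows that $\Pr(E\cap H_1\cap H_2)\geqslant q^{S-1}(1-4\beta)=q^{S-1}/2$. With $\delta_0=q^{S-1}/4$, a success probability of $1-\delta_0$ forces the last term of \eqref{EqConverse} to be at least $\delta_0$. This proves (i).

For part (ii), take $\Delta_0=2$ and any $\beta$. With equal powers, $P_k\leqslant1/K$, $P_S^2/\mu=O(1/K)$ and $\mu\geqslant cv_1^2$. Hence \eqref{EqTop} holds with probability $1-o(1)$, and by \eqref{EqCheb} so does $H_2$ for a suitable $c_2$. If $\ell\leqslant F(\eps)-S\log_2\log_2K$, then \eqref{EqConverse} bounds the success probability by $2\beta+o(1)$. Since $\beta$ is arbitrary, (ii) follows. \hfill$\blacksquare$

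\end{document}
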